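# Sharp Limits on Computing Robust Classifiers That Compete with Larger Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the optimal robust classifier of a known distribution is $\mathcal{NP}$-hard. We determine how much of this hardness remains when the algorithm has to resist only $\ell_p$ perturbations of size $\epsilon$, but is compared with the best classifier against the larger size $\gamma\epsilon$. Suppose there are $c$ classes, and let $t$ be the largest integer $t\le c-1$ such that the unit ball of $\ell_p$ contains $t$ points at pairwise distances greater than $\gamma$. We prove that, unless $\mathcal P=\mathcal{NP}$, the best polynomial-time approximation factor for the adversarial error rate is exactly $2t/(t+1)$. The lower bound uses the recent Unique Games theorem and holds in logarithmic dimension. For three classes and every $\ell_p$ norm, the transition is abrupt. At $\gamma=2$ the benchmark can be matched with no loss. For every $\gamma<2$ it is $\mathcal{NP}$-hard to beat chance by any constant, even when the benchmark has accuracy close to $1/2$.

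## 1. Introduction

When the joint distribution of data and labels is known, standard classification is easy, since the Bayes rule decides each input separately. An adversary couples the decisions at nearby inputs. Shaeiri, Nobahari and Rohban (2020, Theorem 1) state that finding the optimal robust classifier is $\mathcal{NP}$-hard as a result. Their theorem concerns exact optimization, and their reduction uses as many classes as data points. Results on vertex cover now give more: with $c$ classes, the optimal error can be approximated within $2-2/c$ and no better.

For finite $p$, the embeddings behind this sharp bound are fragile. Conflicting and non-conflicting pairs of points lie at almost the same distance, so a slight decrease of $\epsilon$ removes every conflict. In applications, the radius is rarely meaningful to such precision. This suggests the following question:

*If some classifier resists large perturbations, how well can an efficient algorithm resist smaller ones?*

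We answer it for all $\ell_p$ norms, all numbers of classes, and all ratios $\gamma\ge1$ between the two radii.

In Section 3, we give a deterministic algorithm whose guarantee improves with $\gamma$ through a packing number of the unit ball. In Section 4, we state that this guarantee is optimal at every $\gamma$. For Euclidean attacks, the best factor stays at $2-2/c$ for all $\gamma\le\sqrt2$. It then descends a staircase whose last values are $8/5$, $3/2$, $4/3$ and $1$. The main technical step places any bounded-degree graph without short odd cycles, after a lift, in Hamming space with an arbitrarily large distance gap. The lift changes the independence ratio by an arbitrarily small amount.

## 2. Related Work

For two classes, the optimal adversarial error is an optimal transport cost (Bhagoji et al., 2019; Pydi and Jog, 2021). For finite multiclass data it is a minimum vertex cover of a conflict graph. This connection appears in Gottlieb et al. (2014) and Yang et al. (2020), and the latter also record $\mathcal{NP}$-hardness for three or more classes. It is developed further by Dai et al. (2023) and Gnecco Heredia et al. (2025). García Trillos et al. (2023) study the relaxation to randomized classifiers. All our classifiers are deterministic.

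Vertex cover in a $c$-colored graph has a $(2-2/c)$-approximation (Hochbaum, 1983). This is optimal under the Unique Games Conjecture (Feige and Reichman, 2011; Bérczi et al., 2016), which is proved in a recent preprint (OpenAI, 2026). With standard graph embeddings, these results give our threshold at $\gamma=1$ and our lower bound for $p=\infty$, and we do not claim those cases as new. Our contribution is the rest of the tradeoff, above all the lower bound for finite $p$ and $\gamma>1$.

Comparison with a larger radius is called tolerance in robust learning (Ashtiani et al., 2023), and its complexity for halfspaces was studied by Diakonikolas et al. (2020). The closest geometric hardness result we know concerns large Euclidean subsets of bounded diameter. There, Afshani and Hatami (2007) rule out factors below $95/94$ at distance ratios below $\sqrt{4/3}$.

Our proofs borrow several ideas. The rounding is a greedy form of that of Kleinberg and Tardos (2002). The reduction from Unique Games follows Dinur et al. (2009), with a degree reduction modeled on the zig-zag product (Reingold et al., 2002). The lift uses the discrepancy bound of Babai et al. (1992) for secret sharing, in the spirit of Kumar et al. (2019).

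## 3. Proposed Method

Let the distribution $D$ be given as a list of points $x_i\in\mathbb Q^d$, labels $y_i\in\{1,\dots,c\}$ and rational masses $w_i>0$, for $1\le i\le n$. Write $w(A)=\sum_{i\in A}w_i$. We want a classifier $h$ with a small adversarial error rate

$$R_{p,\epsilon}(h,D)=\sum_{i=1}^n w_i\,\mathbb I\big(\exists x\in\mathbb R^d:\ \|x-x_i\|_p\le\epsilon,\ h(x)\ne y_i\big).$$

The *conflict graph* at radius $\epsilon$ joins $i$ and $j$, written $i\sim j$, when $y_i\neq y_j$ and $\|x_i-x_j\|_p\le2\epsilon$. The task amounts to finding a heavy independent set in this graph (Lemma 1).

### A. The algorithm

The algorithm has an integer parameter $t\ge1$. Put $g(q)=q/(q+t(1-q))$.

1. Maximize $\sum_i w_iz_i$ over $z\in[0,1]^n$ subject to $z_i+z_j\le1$ for $i\sim j$. An optimum with values in $\{0,\frac12,1\}$ can be found in polynomial time (Nemhauser and Trotter, 1975). Let $V_0$, $K$ and $V_1$ be the sets on which it equals $0$, $\frac12$ and $1$.

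2. Maximize $\sum_{i\in K}w_iq_i$ over $q\in[0,1]^K$ subject to
$$\sum_{b\ne y_i}\max\{q_j: j\in K,\ j\sim i,\ y_j=b\}\le t(1-q_i)\qquad(i\in K),\tag{1}$$
where $\max\emptyset=0$. With one extra variable for each maximum, this is a linear program.

3. Start with $J=V_1$ and $X=\{i\in K:q_i>0\}$. While $X\ne\emptyset$, find a nonempty set of the form $A=\{i\in X:y_i=b,\ q_i\ge\theta\}$ such that
$$w(A)\ge\sum_{i\in A^+}w_i\,g(q_i),\tag{2}$$
where $A^+$ consists of $A$ and its neighbors in $X$. Add $A$ to $J$ and delete $A^+$ from $X$.

4. Output the nearest-neighbor classifier of the points indexed by $J$.

### B. Insights on the proposed method

**Why does a larger radius help?** Points that are robustly classified at radius $\gamma\epsilon$ and have different labels are more than $2\gamma\epsilon$ apart. Hence few of their labels can occur within distance $2\epsilon$ of any one data point. Constraint (1) expresses this.

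**Why does no other geometric fact help?** Our lower bound builds hard instances from an arbitrary packing of $t$ points in the unit ball. It combines three objects.

- A graph $G$ carries the computational difficulty. Either it has no large independent set, or almost half of its vertices have no short odd walk between them (Lemma 2).
- A constant-size graph $H$, built from the packing, supplies labels and coordinates. These separate differently labeled vertices joined by a short even walk (Lemma 3).
- A lift of $G\times H$ supplies further coordinates. These separate vertices joined by no short walk, and they barely lengthen the edges (Lemma 8).

## 4. Theoretical Results

### A. Basics and definitions

We fix $p\in[1,\infty]$, rational or infinite. For finite non-integer $p$, comparing distances involves sums of radicals. In that case the running time of the proposed method counts such a comparison as one step. The reductions need no such convention.

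**Definition 1.** The $(p,\epsilon)$-optimal error rate is $R^\star_{p,\epsilon}(D)=\min_hR_{p,\epsilon}(h,D)$, where $h$ ranges over all maps $\mathbb R^d\to\{1,\dots,c\}$.

**Definition 2.** A *$(\gamma,\rho)$-approximation* is a polynomial-time algorithm that takes $D$ and a rational $\epsilon>0$ and outputs a classifier $h$ with
$$R_{p,\epsilon}(h,D)\le\rho\,R^\star_{p,\gamma\epsilon}(D).$$
The classifier may have any representation that can be evaluated in polynomial time at rational points.

**Definition 3.** The *packing number* $N_p(\gamma)\in\{1,2,\dots,\infty\}$ is the supremum of all $t$ for which there are vectors $u_1,\dots,u_t$, in some finite dimension, with $\|u_i\|_p\le1$ and $\|u_i-u_j\|_p>\gamma$ for $i\neq j$.

### B. The optimal approximation factor

**Theorem 1.** *Fix $p$, $c\ge2$ and $\gamma\ge1$, and let*
$$t=\min\{c-1,\ N_p(\gamma)\},\qquad \rho^\star=\frac{2t}{t+1}.$$
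*For distributions with at most $c$ classes there is a $(\gamma,\rho^\star)$-approximation. Unless $\mathcal P=\mathcal{NP}$, there is no $(\gamma,\rho)$-approximation for any constant $\rho<\rho^\star$.*

The two directions come from the following more detailed statements.

**Theorem 2.** *With $t=\min\{c-1,N_p(\gamma)\}$, the proposed method runs in polynomial time, even if $c$ is part of the input. Its output $h$ satisfies*
$$R_{p,\epsilon}(h,D)\le\frac{2t}{t+1}R^\star_{p,\gamma\epsilon}(D),\qquad 1-R_{p,\epsilon}(h,D)\ge\frac{1-R^\star_{p,\gamma\epsilon}(D)}{t}.$$

**Theorem 3.** *Fix $p$, $\gamma\ge1$, $\delta>0$ and an integer $t$ with $2\le t\le N_p(\gamma)$. Let $D$ be uniform on a list of $n$ labeled points in dimension $O(\log n)$, with $t+1$ equally likely classes. It is $\mathcal{NP}$-hard, under deterministic reductions, to distinguish between*

- *Yes: $R^\star_{p,\gamma\epsilon}(D)\le\frac12+\delta$;*
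- *No: $R^\star_{p,\epsilon}(D)\ge\frac{t}{t+1}-\delta$.*

**Remark 1.** Neither constant in Theorem 3 can be improved. A constant classifier has error $t/(t+1)$. If $R^\star_{p,\gamma\epsilon}(D)$ is bounded below $1/2$ by a constant, then Theorem 2 beats $t/(t+1)$ by a constant.

**Remark 2.** Theorem 3, and hence the lower bound in Theorem 1, uses the Unique Games theorem as a black box. Without that theorem, our proof gives Unique-Games-hardness. Theorem 2 and the next result do not use it.

**Theorem 4.** *For every $p$ and every $1\le\gamma<2$, finding a $(p,\epsilon)$-optimal robust classifier is $\mathcal{NP}$-hard with three classes, even under the promise that $R^\star_{p,\epsilon}(D)=R^\star_{p,\gamma\epsilon}(D)$.*

### C. The standard attack models

For $\gamma\ge2$, the triangle inequality gives $N_p(\gamma)=1$, so $\rho^\star=1$. For $\gamma<2$, two antipodal points give $N_p(\gamma)\ge2$. With three classes, therefore, $\rho^\star=4/3$ on all of $1\le\gamma<2$, for every $p$.

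Coordinate vectors are at distance $2^{1/p}$ from each other, and normalized rows of a Hadamard matrix are at distance $2^{1-1/p}$. Thus $\rho^\star=2-2/c$ whenever $\gamma<\max\{2^{1/p},2^{1-1/p}\}$. For $\ell_1$ and $\ell_\infty$ this covers every $\gamma<2$.

In the Euclidean unit ball, $\sum_{i<j}\|u_i-u_j\|_2^2\le t\sum_i\|u_i\|_2^2\le t^2$, with equality for a regular simplex. So for $t\geq 2$ we have $N_2(\gamma)\ge t$ exactly when $\gamma^2<2t/(t-1)$. For $\gamma>\sqrt2$ this gives
$$\rho^\star=2-\frac{2}{\min\{c,\ \lceil\gamma^2/(\gamma^2-2)\rceil\}}.$$

*Table 1. The optimal factor for $\ell_2$ attacks with $c\ge5$ classes.*

| $\gamma$ | $[1,\sqrt2]$ | $\cdots$ | $[\sqrt{5/2},\sqrt{8/3})$ | $[\sqrt{8/3},\sqrt3)$ | $[\sqrt3,2)$ | $[2,\infty)$ |
|---|---|---|---|---|---|---|
| $\rho^\star$ | $2-2/c$ | $\cdots$ | $8/5$ | $3/2$ | $4/3$ | $1$ |

All four theorems are proved in Appendix A.

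## 5. Conclusion and future work

The computational benefit of defending a smaller radius is determined by the number of classes and one packing number. Some questions remain open.

- For robust accuracy, as opposed to error, our results place the optimal ratio between $1/t$ and $2/(t+1)$. We do not know its value when $2\le t<c-1$.
- The lift has polynomial size, but with a very large exponent. The best running time for beating $\rho^\star$ is unknown.
- We treated norms. It would be natural to extend the tradeoff to $0\le p<1$.

---

# Appendix

## A. Proofs

The *density* of a subset of a finite set is its relative size. For a graph $F$, let $\alpha(F)$ be its independence number and let $\bar\alpha(F)=\alpha(F)/|V(F)|$. Only the graph $G$ of Lemmas 2 and 4 may have loops. Throughout, $0<\delta<1/2$, and $r\geq1$ is an integer. Symbols introduced inside a proof are local to it.

### A.1. Results that we quote

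A *unique game* is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[s]$ on each edge. A labeling $\ell:U\cup V\to[s]$ satisfies $e=(u,v)$ if $\ell(v)=\pi_e(\ell(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Fact 1** (OpenAI, 2026). For every $\eta>0$ there is an $s$ such that it is $\mathcal{NP}$-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$. By a standard reduction (Khot and Regev, 2008), all vertices of $U$ may be assumed to have the same degree.

For $f:\Omega^s\to[0,1]$ with $\Omega$ finite, let $\mathrm{Inf}^{\le k}_i(f)$ be the squared $L_2$ norm of the Fourier terms of $f$ that have degree at most $k$ and involve coordinate $i$. This quantity is convex in $f$ and at most $1$. Its sum over $i$ is at most $k$.

**Fact 2** (Dinur et al., 2009, Theorem 3.1, with two equal functions). Let $T$ be a symmetric, irreducible, aperiodic Markov chain on $\Omega$, and let $\mu>0$. There are $\beta,\tau>0$ and $k$, independent of $s$, such that every $f:\Omega^s\to[0,1]$ with $\mathbb Ef\ge\mu$ and $\max_i\mathrm{Inf}_i^{\le k}(f)<\tau$ satisfies $\langle f,T^{\otimes s}f\rangle\ge\beta$.

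**Fact 3** (explicit expanders and the mixing lemma; see Alon, 2021). For every $\xi>0$ there is a constant $\Delta_\xi$ with the following property. For every $m$, one can construct in time $\mathrm{poly}(m)$ a bipartite graph with sides of size $m$ and maximum degree at most $\Delta_\xi$, in which any two sets of density at least $\xi$ on opposite sides are joined by an edge. We call it a *$\xi$-disperser*.

**Fact 4** (Nguyen and Onak, 2008). For an $m$-vertex graph of maximum degree at most $\Delta$, a randomized algorithm estimates the size of a maximum matching within $\delta m$, with probability at least $2/3$. The number of adjacency-list queries it makes depends only on $\Delta$ and $\delta$.

**Fact 5** (Justesen, 1972). There is an absolute constant $\theta_0>0$ and a polynomial-time encoding of $m$-bit strings by $L=O(m)$ bits, under which distinct strings differ in at least $\theta_0L$ positions.

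**Fact 6** (the bounded differences inequality; McDiarmid, 1989). Any two subsets of density at least $\delta$ in a finite product $W^k$ contain a pair of points, one from each, at Hamming distance at most $\sqrt{2k\ln(1/\delta)}$.

### A.2. The upper bound

The first lemma is known (see Yang et al., 2020).

**Lemma 1.** *The indices that a classifier gets robustly correct at radius $\epsilon$ form an independent set of the conflict graph. Conversely, the nearest-neighbor classifier of an independent set $J$ is robustly correct on $J$.*

*Proof.* If $i\sim j$, the midpoint of $x_i$ and $x_j$ lies in both perturbation sets and cannot receive both labels. Conversely, let $i\in J$ and $\|x-x_i\|_p\le\epsilon$. Every $j\in J$ with $y_j\ne y_i$ satisfies $\|x-x_j\|_p>\epsilon$, so all nearest neighbors of $x$ have label $y_i$. ∎

**Proof of Theorem 2.** Let $I$ be a maximum-weight independent set of the conflict graph at radius $\gamma\epsilon$. Then $w(I)=1-R^\star_{p,\gamma\epsilon}(D)$, and $I$ is also independent at radius $\epsilon$.

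*Step 1.* All neighbors of $V_1$ lie in $V_0$. The solution $z$ therefore stays feasible if it is replaced on $K$ by the indicator of $I$. It also stays feasible if it is instead set to $\frac12$ on $(V_0\cap I)\cup(V_1\setminus I)$. By optimality of $z$,
$$w(I\cap K)\le\tfrac12w(K),\qquad w(I\setminus K)\le w(V_1).\tag{3}$$
Let $a=w(I\cap K)/w(K)\le\frac12$, with $a=0$ if $K$ is empty.

*Step 2.* We claim that the indicator of $I\cap K$ satisfies (1). For $i\in I$, both sides vanish. For $i\notin I$, the left side counts the labels among the neighbors of $i$ in $I\cap K$, so it is at most $c-1$. Choose one such neighbor for each label. The chosen points lie within $2\epsilon$ of $x_i$ and are pairwise more than $2\gamma\epsilon$ apart, so there are at most $N_p(\gamma)$ of them. This proves the claim, and hence $\sum_{i\in K}w_iq_i\ge a\,w(K)$.

*Step 3.* Suppose $X\ne\emptyset$. Choose the label $b$ and the threshold $\theta\in(0,1]$ uniformly at random. For $i\in X$ we have $\Pr[i\in A]=q_i/c$, and (1) gives
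$$\Pr[i\in A^+]\le\frac{q_i+t(1-q_i)}{c}.$$
Thus the left side of (2) minus the right side has nonnegative expectation. This difference vanishes when $A=\emptyset$, and $A\ne\emptyset$ with positive probability. So some nonempty $A$ satisfies (2). There are at most $n$ nonempty candidates, so it can be found efficiently.

Each selected set $A$ has a single label, and its neighbors are deleted. There are no edges between $V_1$ and $K$. Hence $J$ is independent. The function $g$ is increasing and convex on $[0,1]$, with $g(0)=0$. Summing (2) and applying Jensen's inequality gives
$$w(J)\ge w(V_1)+\sum_{i\in K}w_ig(q_i)\ge w(V_1)+w(K)g(a).$$

Since $g(a)\ge a/t$, (3) yields $w(J)\ge w(I)/t$. Since $a\le\frac12$,
$$1-g(a)=\frac{t(1-a)}{t-(t-1)a}\le\frac{2t}{t+1}(1-a).$$
Therefore $1-w(J)\le w(V_0)+\frac{2t}{t+1}w(K)(1-a)$. On the other hand, (3) gives $1-w(I)\ge w(V_0)+w(K)(1-a)$. Lemma 1 finishes the proof. ∎

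### A.3. Hard graphs

**Lemma 2.** *For all $r$ and $\delta$ there is a $\Delta$ such that, for graphs $G$ of maximum degree at most $\Delta$ with loops allowed, it is $\mathcal{NP}$-hard to distinguish between:*

- *Yes: there is a vertex set $I$ of density at least $\frac12-\delta$ such that every walk of length at most $r$ with both ends in $I$ has even length;*
- *No: every vertex set of density at least $\delta$ spans an edge or a loop.*

*Proof.* Take an even $M\ge2r/\delta$ and let $\Omega=\{1,\dots,M\}$. The chain $T$ moves by $+1$ or $-1$ with equal probability, and stays in place if the move would leave $\Omega$. It is symmetric, irreducible and aperiodic. Take $\beta,\tau,k$ from Fact 2 with $\mu=\delta/4$, and set $\xi=\min\{\delta/2,\delta\beta/16\}$. Then choose $\eta>0$ with
$$\eta<\frac{\delta\tau^2}{32k},\qquad 2\eta\Delta_\xi(\Delta_\xi^2+1)^r\le\frac\delta2,\tag{4}$$
and take a game from Fact 1.

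*Construction.* Call the elements of $V\times\Omega^s$ *nodes*. An *arc* is a tuple $b=(e,e',x,x')$, where $e=(u,v)$ and $e'=(u,v')$ are edges at the same $u\in U$, and $x,x'\in\Omega^s$ satisfy $T(x_i,x_i')>0$ for all $i$. Its *tail* is the node $(v,x\circ\pi_e^{-1})$, and its *reverse* is $\bar b=(e',e,x',x)$. In a uniformly random arc, $u$ is uniform, $e$ and $e'$ are independent uniform edges at $u$, and $(x,x')$ is a stationary step of $T^{\otimes s}$.

For each node, put a $\xi$-disperser between two copies of the set of arcs with that tail. Write $a\to b$ if the left copy of $a$ is joined to the right copy of $b$. The vertices of $G$ are the arcs. Two arcs $a,a'$ are adjacent if $a\to b$ and $a'\to\bar b$ for some $b$. The maximum degree is at most $\Delta=\Delta_\xi^2$.

*Yes case.* Let $\ell$ satisfy at least a $1-\eta$ fraction of the edges. An arc with tail $(v,z)$ has *height* $z_{\ell(v)}$. Heights are uniformly distributed on $\Omega$.

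Call an arc *bad* if one of its two game edges is violated. Call $a$ *tainted* if $a\to b$ for some bad $b$. Bad arcs have density at most $2\eta$, so tainted arcs have density at most $2\eta\Delta_\xi$. If $b=(e,e',x,x')$ is not bad, then $b$ and $\bar b$ have heights $x_{\ell(u)}$ and $x'_{\ell(u)}$. Hence, along any edge of $G$ at an untainted vertex, the height makes a transition of $T$.

Let $I$ consist of the vertices that have even height in $[r+1,M-r]$ and are at distance more than $r$ from every tainted vertex. By (4), its density is at least $\frac12-\frac rM-\frac\delta2\ge\frac12-\delta$. A walk of length at most $r$ that starts in $I$ changes the height by exactly $\pm1$ at each step. If it ends in $I$, its length is even.

*No case.* Let $A$ be a set of arcs of density at least $\delta$. Call a node *heavy* if at least a $\delta/2$ fraction of the arcs with that tail lie in $A$. At least a $\delta/2$ fraction of all arcs have a heavy tail. Define
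$$f_v(z)=\mathbb I\big((v,z)\text{ is heavy}\big),\qquad f_u(x)=\mathbb E_{e=(u,v)}f_v(x\circ\pi_e^{-1}).$$
Then $\mathbb E_u\mathbb Ef_u\ge\delta/2$, so $\mathbb Ef_u\ge\delta/4$ for at least a $\delta/4$ fraction of $u\in U$.

Suppose that at least a $\delta/8$ fraction of $u\in U$ have a coordinate $i_u$ with $\mathrm{Inf}^{\le k}_{i_u}(f_u)\ge\tau$. The list $\mathcal L_v=\{j:\mathrm{Inf}_j^{\le k}(f_v)\ge\tau/2\}$ has size at most $2k/\tau$. By convexity, at least a $\tau/2$ fraction of the edges $e=(u,v)$ at each such $u$ have $\pi_e(i_u)\in\mathcal L_v$. Label each such $u$ by $i_u$, and each $v$ with a nonempty list by a random member of it. In expectation, this satisfies at least a $\delta\tau^2/(32k)>\eta$ fraction of the edges, a contradiction.

Thus Fact 2 applies to $f_u$ for at least a $\delta/8$ fraction of $u$. The density of arcs $b$ such that both $b$ and $\bar b$ have heavy tails is therefore
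$$\mathbb E_u\langle f_u,T^{\otimes s}f_u\rangle\ge\delta\beta/8\ge2\xi.$$
Call $b$ *reached* if $a\to b$ for some $a\in A$. At each heavy node, less than a $\xi$ fraction of the arcs are unreached, by the disperser property. So for some $b$, both $b$ and $\bar b$ are reached. This gives an edge or a loop inside $A$. ∎

### A.4. A gadget from a packing

The gadget is a folded, noisy power of the diamond lattice spanned by the packing.

**Lemma 3.** *Let $p<\infty$ and $2\le t\le N_p(\gamma)$. There is a $\gamma_1>\gamma$ such that, for all $r$ and $\delta$, there exist a finite graph $H$, a proper coloring $y:V(H)\to\mathbb Z_{t+1}$ with classes of equal size, and a map $\psi$ from $V(H)$ to rational vectors, with the following properties.*

1. *$\bar\alpha(H)\le\frac1{t+1}+\delta$.*
2. *$H$ has no closed walk of odd length at most $r$.*
3. *Adjacent vertices $x,x'$ satisfy $\|\psi(x)-\psi(x')\|_p\le1$.*
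4. *There is a set of "good" vertices of density at least $1-\delta$ with this property: if $x$ is good, $y(x')\ne y(x)$, and a walk of even length at most $r$ joins $x$ to $x'$, then $\|\psi(x)-\psi(x')\|_p\ge\gamma_1$.*

*Proof.* *Symmetrizing the packing.* The condition $\min_{i\ne j}\|u_i-u_j\|_p>\gamma\max_i\|u_i\|_p$ is open and scale invariant, so some integer vectors $u_1,\dots,u_t$ satisfy it. Let $v_i\in\mathbb Z^m$ be the concatenation of the vectors $u_{\sigma(i)}$ over all permutations $\sigma$ of $[t]$. Then $\|\sum_in_iv_i\|_p$ is a symmetric function of $(n_1,\dots,n_t)$. In particular, the $v_i$ have a common norm $\Gamma_0$ and a common pairwise distance $\Gamma$, and $\Gamma>\gamma\Gamma_0$. We claim that
$$\Big\|\sum_in_iv_i\Big\|_p\ge\Gamma\quad\text{whenever the integers $n_i$ sum to $0$ and are not all $0$.}\tag{5}$$
Choose $i,j$ with $n_i\ge1$ and $n_j\le-1$. Swapping these two coefficients gives a vector of the same norm. The two vectors differ by $(n_i-n_j)(v_i-v_j)$, which has norm at least $2\Gamma$. The triangle inequality gives (5).

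Fix $\gamma_1\in(\gamma,\Gamma/\Gamma_0)$ and $\zeta\in(0,\frac12)$ such that
$$(1-2\zeta)\Gamma^p>\gamma_1^p(1+\zeta)\Gamma_0^p.\tag{6}$$
These choices do not depend on $r$ or $\delta$.

*Construction.* Let $B=r\max_i\|v_i\|_\infty$. Choose, in this order, an even $M$, a number $\eta>0$ and an integer $k$ such that
$$\frac{2m(2B+1)}M\le\zeta\delta,\qquad r\eta\le\zeta,\qquad \eta mM^p\le\zeta\Gamma_0^p,\qquad\sqrt{2k\ln(1/\delta)}\le\eta k.$$
Identify the indices $1,\dots,t$ with the nonzero elements of $\mathbb Z_{t+1}$. Let $W=\{\pm1\}\times\mathbb Z_M^m$ be the set of *states*. For distinct $a,b\in\mathbb Z_{t+1}$ define
$$P_{ab}(s,z)=(-s,\ z+s\,v_{s(b-a)}).$$
Direct substitution shows that $P_{ba}$ is the inverse of $P_{ab}$.

The vertices of $H$ are the pairs $(a,\omega)\in\mathbb Z_{t+1}\times W^k$, and $y(a,\omega)=a$. Join $(a,\omega)$ and $(b,\omega')$ if $a\ne b$ and $\omega'_j=P_{ab}\omega_j$ for all but at most $\eta k$ indices $j$. An index at which this equality holds is *exact* for the edge.

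For $z\in\mathbb Z_M$, let $f(z)$ be the distance from $z$ to $0$ on the cycle $\mathbb Z_M$. Let $\psi_0(a,\omega)\in\mathbb Z^{mk}$ list the values of $f$ on all $\mathbb Z_M$-coordinates of $\omega$.

*Property 1.* Suppose a vertex set has sections $A_a,A_b\subseteq W^k$ of density at least $\delta$ in two distinct color classes. Apply Fact 6 to $A_b$ and the coordinatewise image of $A_a$ under $P_{ab}$. This gives an edge inside the set. So an independent set has density less than $\delta$ in all classes but at most one.

*Property 2.* Since $r\eta<1$, every walk of length at most $r$ has an index that is exact at all steps. The sign at that index alternates, so a closed walk of this length is even.

*Properties 3 and 4.* The function $f$ is $1$-Lipschitz and bounded by $M$. Hence adjacent vertices satisfy
$$\|\psi_0(x)-\psi_0(x')\|_p^p\le k\Gamma_0^p+\eta kmM^p\le k(1+\zeta)\Gamma_0^p.\tag{7}$$

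Call a state *safe* if each of its $\mathbb Z_M$-coordinates is at distance more than $B$ from both $0$ and $M/2$. Unsafe states have density at most $\zeta\delta$. Call a vertex *good* if at most $\zeta k$ of its states are unsafe. By Markov's inequality, good vertices have density at least $1-\delta$.

Consider a walk of even length $l\le r$ from a good vertex $x$ to a vertex $x'$. Let its colors be $a_0,\dots,a_l$, with $a_l\ne a_0$. At least $(1-2\zeta)k$ indices are safe at $x$ and exact at every step. Fix one of them, and let $s_0,s_1,\dots$ be its alternating signs. Its $\mathbb Z_M^m$-part moves by the integer vector
$$\sum_{j=0}^{l-1}s_j\,v_{s_j(a_{j+1}-a_j)}=\sum_{i=1}^tn_iv_i,$$
where $n_i$ is the sum of the signs $s_j$ with $s_j(a_{j+1}-a_j)=i$. We have
$$\sum_in_i=\sum_{j<l}s_j=0,\qquad \sum_ii\,n_i\equiv\sum_{j<l}s_j^2(a_{j+1}-a_j)\equiv a_l-a_0\not\equiv0\pmod{t+1}.$$
So (5) applies, and the displacement has norm at least $\Gamma$. Its coordinates are at most $B$ in absolute value. Since the initial state is safe, $f$ preserves the absolute change in each coordinate. Therefore
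$$\|\psi_0(x)-\psi_0(x')\|_p^p\ge k(1-2\zeta)\Gamma^p.\tag{8}$$
By (6), (7) and (8), a suitable rational multiple $\psi$ of $\psi_0$ has properties 3 and 4. ∎

In the product $G\times H$, the vertices $(u,x)$ and $(u',x')$ are adjacent when $u\sim u'$ in $G$ and $x\sim x'$ in $H$. The next argument is standard (see Zhu, 2011).

**Lemma 4.** *If $G$ is a No instance of Lemma 2 and $H$ has no loops, then $\bar\alpha(G\times H)\le\bar\alpha(H)+\delta$.*

*Proof.* Let $A$ be independent in $G\times H$. Let $A_1$ consist of those $(u,x)\in A$ for which there is no $u'\sim u$ with $(u',x)\in A$. For fixed $x$, the section of $A_1$ spans no edge or loop of $G$. So $A_1$ has density less than $\delta$.

For fixed $u$, the section of $A\setminus A_1$ is independent in $H$. Indeed, suppose it contained adjacent vertices $x,x'$. Then some $(u',x)\in A$ with $u'\sim u$ would be adjacent to $(u,x')\in A$. So $A\setminus A_1$ has density at most $\bar\alpha(H)$. ∎

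### A.5. Lifting a graph into Hamming space

A *lift* of $F$ is a graph $F'$ together with a homomorphism $\pi:F'\to F$ whose fibers all have the same positive size. Preimages of independent sets are independent, so $\bar\alpha(F')\ge\bar\alpha(F)$. The difficulty is to obtain nearly the reverse inequality.

Let $J$ be a set of $m\ge2$ indices and let $q\ge m^2$ be a prime. Put $\nu=2^{m+2}$ and $\mathcal A=\mathbb F_q\times\mathbb F_q^\nu$. For $z=(a_j,b_j)_{j\in J}\in\mathcal A^J$ and $\sigma\in\mathbb F_q$ define
$$\mathrm{dec}(z)=\sum_{j\in J}a_j+\sum_{l=1}^\nu\prod_{j\in J}b_{j,l},\qquad Z_\sigma=\mathrm{dec}^{-1}(\sigma).$$
Write $z_{-j}$ for $z$ with its $j$-th entry omitted. Every value of $z_{-j}$ has exactly $q^\nu$ extensions in each $Z_\sigma$. In particular, each $Z_\sigma$ has density $1/q$.

A *cylinder intersection* is a subset of $\mathcal A^J$ whose indicator has the form $\prod_jf_j(z_{-j})$, with each $f_j$ taking values in $\{0,1\}$. Such sets are closed under intersection. The next lemma is the argument of Babai et al. (1992), carried out over $\mathbb F_q$.

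**Lemma 5.** *For every cylinder intersection $Y$ and every $\sigma$, the densities of $Y\cap Z_\sigma$ in $Z_\sigma$ and of $Y$ in $\mathcal A^J$ differ by at most $1/q$.*

*Proof.* By Fourier inversion, the difference is
$$\sum_{\chi\ne1}\overline{\chi(\sigma)}\ \mathbb E_z\big[\chi(\mathrm{dec}(z))\,\mathbb I(z\in Y)\big],$$
where $\chi$ ranges over the nontrivial additive characters of $\mathbb F_q$. Apply Cauchy–Schwarz once for each $j\in J$. The $j$-th application removes the factor $f_j$ and replaces $z_j$ by two independent copies $z_j^0,z_j^1$. In the resulting alternating sum over $\{0,1\}^J$, the terms $a_j$ cancel because $m\ge2$. We obtain
$$\big|\mathbb E_z[\chi(\mathrm{dec}(z))\,\mathbb I(z\in Y)]\big|^{2^m}\le\mathbb E\,\chi\Big(\sum_{l=1}^\nu\prod_{j\in J}(b^0_{j,l}-b^1_{j,l})\Big)\le\Big(\frac{m-1}q\Big)^{\nu}.$$
For the last step, note that the $\nu$ summands are independent. In each of them, averaging over one factor gives zero unless one of the other $m-1$ factors vanishes. So each character contributes at most $(m/q)^4\le q^{-2}$. ∎

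**Lemma 6.** *For all $\Delta$ and $\delta$ there is a $Q$ with the following property. For every bipartite graph $C$ of maximum degree at most $\Delta$, there is a real polynomial $P_C$, whose coefficients have absolute values summing to at most $Q$, such that*
$$\Big|P_C(\mathbf 1_U)-\frac{\alpha(C[U])}{|V(C)|}\Big|\le\delta\qquad\text{for all }U\subseteq V(C).$$

*Proof.* By König's theorem, $\alpha(C[U])$ equals $|U|$ minus the size of a maximum matching of $C[U]$. Regard $C[U]$ as a graph on $V(C)$ in which the vertices outside $U$ are isolated. An adjacency-list query to this graph costs at most $\Delta+1$ membership queries to $U$.

Use sampling to estimate $|U|$, use Fact 4 to estimate the matching, and take medians of repeated runs. This estimates $\alpha(C[U])/|V(C)|$ within $\delta/2$, with probability at least $1-\delta/2$, using at most $k=k(\Delta,\delta)$ membership queries. Truncate the output to $[0,1]$. Its expectation is then within $\delta$ of the target.

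For fixed random choices, the algorithm is a decision tree of depth at most $k$. Expanding its at most $2^k$ leaves gives a polynomial whose coefficients have absolute sum at most $4^k$. Let $P_C$ be the average of these polynomials, and let $Q=4^k$. ∎

Suppose the edges of a graph $F$ are colored by $[k]$, not necessarily properly. For $S\subseteq[k]$, let $F_S$ be the spanning subgraph formed by the edges with colors in $S$. An edge of a lift inherits the color of its image.

**Lemma 7.** *Fix $\Delta$, $k$, $\delta$ and $S\subseteq[k]$, and suppose that $J=[k]\setminus S$ has at least two elements. Let $F$ be an edge-colored graph of maximum degree at most $\Delta$ such that $F_S$ is bipartite. In polynomial time one can construct a lift $F'$, of degree bounded by a constant, whose vertices are pairs $(v,z)$ with $v\in V(F)$ and $z=(z_j)_{j\in J}$, such that:*

1. *an edge with color in $S$ does not change $z$, and an edge with color $j\in J$ changes at most $z_j$;*
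2. *if $(v,z)$ and $(v',z)$ are both vertices, then $v$ and $v'$ lie in the same component of $F_S$;*
3. *$\bar\alpha(F')\le\bar\alpha(F)+\delta$.*

*Proof.* Let $\xi=\delta/(\Delta+3)$, and take $Q$ from Lemma 6 with accuracy $\xi$. Let $q$ be the least prime that is at least $\max\{|V(F)|,|J|^2,Q/\xi\}$. Give the components $C$ of $F_S$ distinct names $\sigma(C)\in\mathbb F_q$, and let $\sigma(v)$ be the name of the component of $v$. Set
$$V(F')=\{(v,z):z\in Z_{\sigma(v)}\},\qquad\pi(v,z)=v.$$
The fibers have equal size, which is polynomial in $|V(F)|$, and property 2 holds.

The edges over an edge $e=uv$ of $F$ are defined as follows.

- If the color of $e$ is in $S$, then $\sigma(u)=\sigma(v)$. Join $(u,z)$ to $(v,z)$ for every $z\in Z_{\sigma(u)}$.
- If the color of $e$ is $j\in J$, consider each $\zeta\in\mathcal A^{J\setminus\{j\}}$. The two *sides* of $(e,\zeta)$ are $\{(u,z)\in V(F'):z_{-j}=\zeta\}$ and $\{(v,z)\in V(F'):z_{-j}=\zeta\}$. Both have size $q^\nu$. Join them by a $\xi$-disperser.

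Property 1 holds, and the maximum degree is at most $\Delta\Delta_\xi$.

For property 3, let $A$ be independent in $F'$. For each $(e,\zeta)$, the set $A$ has density less than $\xi$ in at least one of the two sides. Choose such a side and call the corresponding endpoint of $e$ the *loser*. The other endpoint is the *winner*. Delete from $A$ every vertex on a loser's side, and call the remainder $A'$. Each vertex lies in at most $\Delta$ sides, so
$$|A\setminus A'|\le\xi\Delta\,|V(F')|.\tag{9}$$

Now consider an arbitrary $z\in\mathcal A^J$, whatever the value of $\mathrm{dec}(z)$. Let $U(z)$ be the set of all $v\in V(F)$ that win $(e,z_{-j})$ for every $j\in J$ and every edge $e$ of color $j$ at $v$. The set $U(z)$ spans no edge with color in $J$. So, writing $\alpha_C(z)=\alpha(C[U(z)\cap V(C)])$, we have
$$\sum_C\alpha_C(z)\le\alpha(F)\qquad\text{for every }z\in\mathcal A^J.\tag{10}$$

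For $z\in Z_{\sigma(C)}$, the set $\{v\in V(C):(v,z)\in A'\}$ is contained in $U(z)$ and is independent in $C$. Therefore
$$\frac{|A'|}{|V(F')|}\le\frac1{|V(F)|}\sum_C\mathbb E_{z\in Z_{\sigma(C)}}\alpha_C(z).\tag{11}$$

It remains to replace the different distributions in (11) by a common one. For each $v$, the set $\{z:v\in U(z)\}$ is a cylinder intersection. Hence each monomial of $P_C$, evaluated at the indicator of $U(z)\cap V(C)$, is the indicator of a cylinder intersection. Lemmas 5 and 6 give
$$\mathbb E_{z\in Z_{\sigma(C)}}\alpha_C(z)\le\mathbb E_{z\in\mathcal A^J}\alpha_C(z)+(2\xi+Q/q)\,|V(C)|.$$
Sum over $C$ and use (10) and (11). This shows that $A'$ has density at most $\bar\alpha(F)+3\xi$. Together with (9), this proves property 3. ∎

**Lemma 8.** *Fix $\Delta$, $r$ and $\delta$. There are a constant $k$ and a polynomial-time algorithm that does the following. Its input is a graph $F$ of maximum degree at most $\Delta$ with no odd cycle of length at most $r$. It outputs a lift $\pi:F'\to F$ and, for each $x\in V(F')$, a word $(\omega_1(x),\dots,\omega_k(x))$ whose letters are strings of $O(\log|V(F')|)$ bits. These satisfy:*

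1. *the words of adjacent vertices differ in at most one letter;*
2. *if the words of $x$ and $x'$ differ in at most $r$ letters, then $\pi(x)$ and $\pi(x')$ are at distance at most $r$ in $F$;*
3. *$\bar\alpha(F')\le\bar\alpha(F)+\delta$.*

*Proof.* Color the edges of $F$ greedily so that distinct edges at distance at most $r$ in the line graph get different colors. A constant number $k$ of colors suffices, and we take $k\ge r+2$. Every connected subgraph with $r+1$ edges then uses $r+1$ colors. So if $|S|=r$, each component of $F_S$ has at most $r$ edges. Such a component has diameter at most $r$ and is bipartite.

Apply Lemma 7 successively for all $r$-element sets $S\subseteq[k]$, each time to the graph produced so far and with error $\delta/\binom kr$. At each stage, the current graph has a color-preserving homomorphism to $F$. Its $S$-colored subgraph is therefore bipartite, as Lemma 7 requires. The number of stages is constant, so degrees stay bounded and sizes stay polynomial. Property 3 follows.

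A vertex $x$ of the final graph carries a tuple $z^S=(z^S_j)_{j\notin S}$ from each stage. Let $\omega_j(x)=(z^S_j)_{S\not\ni j}$. Every prime used is at most $|V(F')|$, so each letter has $O(\log|V(F')|)$ bits. An edge of color $j$ changes at most $\omega_j$, which gives property 1.

For property 2, choose an $r$-element set $S$ that contains all positions where the two words differ. Then $x$ and $x'$ carry the same tuple $z^S$. By Lemma 7, their images in the graph preceding stage $S$ lie in one $S$-colored component. Projecting to $F$, we see that $\pi(x)$ and $\pi(x')$ lie in one component of $F_S$. ∎

### A.6. The lower bounds

**Proof of Theorem 3.** Since $\delta$ is arbitrary, it suffices to prove the theorem with $3\delta$ in place of $\delta$.

*The case $p<\infty$.* Take $\gamma_1$ from Lemma 3. Fix rationals $\epsilon,\kappa$ and an integer $r$ such that
$$1<2\epsilon<\gamma_1/\gamma,\qquad0<\kappa\le(2\epsilon)^p-1,\qquad r\theta_0\kappa/2\ge\gamma_1^p.$$
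With these $r$ and $\delta$, take $H,y,\psi$ from Lemma 3 and an instance $G$ from Lemma 2. The graph $F=G\times H$ has bounded degree. It has no odd cycle of length at most $r$, because such a cycle would project to a closed walk in $H$. Let $F'$ be its lift from Lemma 8, and let $n=|V(F')|$.

For $x\in V(F')$, write $\pi(x)=(x_G,x_H)$. Let $\mathrm{Enc}$ be the code of Fact 5 applied to letters, with length $L=O(\log n)$. Choose a rational $\lambda>0$ with $\kappa/2\le\lambda^pL\le\kappa$. Give $x$ the mass $1/n$, the label $y(x_H)$, and the position
$$\Phi(x)=\big(\psi(x_H),\ \lambda\,\mathrm{Enc}(\omega_1(x)),\ \dots,\ \lambda\,\mathrm{Enc}(\omega_k(x))\big).$$
This defines $D$. Its dimension is $O(\log n)$, and its $t+1$ classes are equally likely.

Suppose $G$ is a No instance. Adjacent vertices of $F'$ have different labels and satisfy
$$\|\Phi(x)-\Phi(x')\|_p^p\le1+\lambda^pL\le(2\epsilon)^p.$$
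So $F'$ is a spanning subgraph of the conflict graph at radius $\epsilon$. By Lemmas 3, 4 and 8,
$$\bar\alpha(F')\le\frac1{t+1}+3\delta.\tag{12}$$
Lemma 1 gives $R^\star_{p,\epsilon}(D)\ge\frac t{t+1}-3\delta$.

Suppose $G$ is a Yes instance, with set $I$. The set $I'=\{x:x_G\in I,\ x_H\text{ is good}\}$ has density at least $(\frac12-\delta)(1-\delta)\ge\frac12-2\delta$. Let $x,x'\in I'$ have different labels. There are two cases.

- Their words differ in more than $r$ letters. Then $\|\Phi(x)-\Phi(x')\|_p^p\ge r\theta_0\lambda^pL\ge\gamma_1^p$.
- Their words differ in at most $r$ letters. Then a walk of length at most $r$ joins $\pi(x)$ to $\pi(x')$ in $G\times H$. Its projection to $G$ has both ends in $I$, so its length is even. Applying Lemma 3 to its projection to $H$ gives $\|\psi(x_H)-\psi(x'_H)\|_p\ge\gamma_1$.

In both cases $\|\Phi(x)-\Phi(x')\|_p\ge\gamma_1>2\gamma\epsilon$. So $I'$ is independent at radius $\gamma\epsilon$, and $R^\star_{p,\gamma\epsilon}(D)\le\frac12+2\delta$.

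*The case $p=\infty$.* Here $\gamma<2$, because $N_\infty(\gamma)\ge2$. Take $G$ from Lemma 2 with $r=1$. Let $F'=G\times K_{t+1}$, labeled by the second factor, with uniform masses and $\epsilon=\frac12$. In the No case, Lemma 4 gives (12). In the Yes case, $I\times V(K_{t+1})$ is independent and has density at least $\frac12-\delta$. It remains to embed $F'$ so that adjacent vertices are at distance at most $1$ and distinct nonadjacent vertices are at distance $2$.

Partition $V(F')$ greedily into a constant number of groups, so that distinct vertices in one group are at graph distance at least $3$. Number the vertices in binary. For each group, bit position and bit value, let $A$ be the set of members of the group that have this value in this position. Introduce the coordinate $x\mapsto\min\{2,\mathrm{dist}(x,A)\}$. There are $O(\log n)$ coordinates, and each changes by at most $1$ along an edge.

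Let $x$ and $x'$ be distinct and nonadjacent. The closed neighborhood of $x'$ contains at most one member of the group of $x$, and that member is not $x$. So some set $A$ contains $x$ and misses this neighborhood. The corresponding coordinate equals $0$ at $x$ and $2$ at $x'$. ∎

**Proof of Theorem 1.** The upper bound is Theorem 2. If $t=1$, consider a single point that carries two equally likely labels. Its optimal error is $\frac12$ at every radius, so no $\rho<1$ is possible.

Let $t\ge2$, and suppose there is a $(\gamma,\rho)$-approximation with $\rho<2t/(t+1)$. Choose $\delta$ with $\rho(\frac12+2\delta)<\frac t{t+1}-3\delta$. Run the approximation on the instance built in the preceding proof, and let $h$ be its output.

Compute the set $J$ of vertices $x$ of $F'$ such that $h$ returns the label of $x$ at the midpoint of every embedded edge at $x$. This takes polynomial time. The set $J$ is independent in $F'$, and it contains every vertex on which $h$ is robustly correct. In the Yes case, its density is therefore greater than $\frac1{t+1}+3\delta$. In the No case, (12) forbids this. So the two cases can be distinguished in polynomial time, and $\mathcal P=\mathcal{NP}$. ∎

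**Proof of Theorem 4.** We reduce from maximum independent set in a graph $G=(V,E)$. Fix an integer $L\ge3$ with $2L/(L+1)>\gamma$, and let $\epsilon=\frac12$. Place vertex $i$ at $Le_i\in\mathbb R^V$, where $e_i$ is the $i$-th coordinate vector.

For each edge $ij$ with $i<j$, join $Le_i$ to $Le_j$ by two segments through the corner $L(e_i+e_j)$. Divide the first segment into $L$ equal steps and the second into $L+1$ equal steps. Number the resulting points $0,\dots,2L+1$, and label them as follows.

- Points $0,\dots,L+1$ get labels $1$ and $2$ alternately, starting with $1$.
- Point $L+2$ gets label $3$.
- Points $L+3,\dots,2L+1$ get labels $1$ and $2$ alternately, ending with $1$.

Let $D$ be uniform on all the points constructed. Consecutive points have different labels and are at distance at most $1$.

Two segments without a common end are at $\ell_\infty$ distance $L$. So if two distinct nonconsecutive points are at $\ell_\infty$ distance less than $2L/(L+1)$, both are one step from the same vertex $Le_i$ or from the same corner. In either case they have the same label. Since $\|\cdot\|_p\ge\|\cdot\|_\infty$, the conflict graphs at radii $\epsilon$ and $\gamma\epsilon$ coincide. Both equal $G$ with $2L$ vertices inserted into each edge.

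Inserting two vertices into an edge raises the independence number by exactly one (Poljak, 1974). The conflict graph thus has independence number $\alpha(G)+L|E|$. The midpoint test of the preceding proof recovers this number from any optimal robust classifier. ∎
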